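# ON THE SHARP FORM OF THE COMPATIBLE RELAXATION BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric positive definite systems and smoothers that contract in energy, Falgout and Vassilevski bounded the quality measure of a coarse grid, and through it the two-grid convergence factor, by the energy norm of one sweep of compatible relaxation. We replace their bound on the measure by the best possible one in the same parameters. We then weaken the hypothesis from the one-sweep norm to the average rate over $\nu$ sweeps, or to the spectral radius ($\nu=\infty$). With $n$ unknowns this costs a factor $O(\min\{\nu,n\}^\alpha)$, where the exponent $\alpha<1$ depends only on the nonsymmetry of the smoother and is optimal. We also obtain an optimal one-sweep bound for multiplicative Schwarz smoothers with exact local solves. For habituated compatible relaxation with ideal interpolation, we replace a quadratic two-grid bound by a linear one.

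**Key words.** algebraic multigrid, compatible relaxation, two-grid convergence, numerical range

## 1. Introduction

Compatible relaxation (CR) is relaxation carried out with the coarse variables held fixed. Brandt [3] proposed its convergence rate as a test of coarse grids in algebraic multigrid, and Livne [12] based a coarsening algorithm on it. The supporting theory, for symmetric positive definite (SPD) systems and smoothers that contract in energy, is due to Falgout and Vassilevski [9]. Their Theorems 2.2, 4.2 and 5.1 give

$$
\|E_{TG}\|_A^2\le 1-\frac1{\eta\mu^\star},\qquad
\mu^\star\le\frac{\Delta^2}{(2-\omega)(1-\rho_1)}. \tag{1.1}
$$

Here $\mu^\star$ measures the coarse grid, $\eta$ measures the stability of interpolation, and $\rho_1$ is the energy norm of one CR sweep. The constants $\omega<2$ and $\Delta\ge1$ describe the damping and the nonsymmetry of the smoother.

Later work obtained sharper predictions by computing other quantities. The two-grid identity of Falgout, Vassilevski and Zikatanov [10] is exact, but is expressed through a projection onto the coarse space. Brannick and Falgout [5] introduced a sharper variant of CR. Brannick, Cao, Kahl, Falgout and Hu [4] gave accurate estimators that use approximate solves with the fine-point block, or eigenvectors. They also restate a bound of type (1.1), and they symmetrize the smoother because $\rho_1$ may exceed the spectral radius. Recently, Moussa and Kahl [13] recovered the habituated CR rate exactly for a modified two-level method that uses the relaxation history and an ideal restriction. To our knowledge, it has remained undetermined what the rate of the original iteration implies, and whether its asymptotic rate suffices.

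In this paper we answer both questions under the assumptions of [9]. First, we find the exact supremum of $\mu^\star$ for given $\rho_1$, $\omega$ and $\Delta$. For symmetric smoothers, the product in (1.1) becomes a mean:

$$
\mu^\star\le\frac12\left(\frac1{2-\omega}+\frac1{1-\rho_1}\right). \tag{1.2}
$$

Second, suppose only that the average rate over $\nu$ sweeps is at most $\rho<1$, where $\nu=\infty$ means the spectral radius. With $n_s$ non-coarse variables, we prove

$$
\mu^\star\le\frac{40\,\Delta^2}{2-\omega}\cdot
\frac{\min\{n_s,\,1+\nu(1-\rho)\}^{\alpha}}{1-\rho},
\qquad \alpha=\frac2\pi\arccos\frac1\Delta, \tag{1.3}
$$

and we show that the exponent cannot be lowered. The Neumann series and the resolvent bound of Davies and Simon [7] give exponent one. The smaller exponent lets us derive a mesh-independent bound from spectral radii on patches, for Gauss–Seidel with finite-range stencils on two-dimensional lattices.

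We also address two issues raised in [9]: the lack of a general CR method for overlapping multiplicative Schwarz, and the weakness of the estimate for habituated CR.

Section 2 fixes notation. Section 3 proves the optimal one-sweep bound, and Section 4 treats average and asymptotic rates. Section 5 covers multiplicative and habituated CR. Section 6 contains examples.

## 2. Measures and Convergence Rates

Let $A\in\mathbb R^{n\times n}$ be SPD. For SPD $X$, write $\|\mathbf v\|_X^2=\langle X\mathbf v,\mathbf v\rangle$. The smoother has error propagator $G=I-M^{-1}A$. We put $H=\frac12(M+M^T)$, assume throughout that $2H-A$ is SPD, and set

$$
\widetilde M=M(2H-A)^{-1}M^T .
$$

With $\mathbf w=M^{-1}A\mathbf e$, direct expansion gives

$$
\|\mathbf e\|_A^2-\|G\mathbf e\|_A^2
=\langle(2H-A)\mathbf w,\mathbf w\rangle
=\langle\widetilde M^{-1}A\mathbf e,A\mathbf e\rangle. \tag{2.1}
$$

The constants of the smoother are

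$$
\omega=\lambda_{\max}(H^{-1}A),\quad
\Delta=\|H^{-1/2}MH^{-1/2}\|,\quad
\vartheta=\arccos\frac1\Delta,\quad \alpha=\frac{2\vartheta}\pi .
$$

We have $H^{-1/2}MH^{-1/2}=I+Z$ with $Z$ skew-symmetric, so $\|Z\|=\tan\vartheta$. Hence $\vartheta$ is the least angle for which the complex numerical range of $M$ lies in the sector $|\arg z|\le\vartheta$.

The coarse variables are $R\mathbf u$, where $R\in\mathbb R^{n_c\times n}$ has full rank and $0<n_c<n$. Let $\mathcal S=\ker R$, let $n_s=n-n_c$, and let the columns of $S$ be a basis of $\mathcal S$. By [9, Theorem 3.1], the two min-max measures of that paper are

$$
\mu^\star=\max_{0\ne\mathbf s\in\mathcal S}\frac{\|\mathbf s\|_{\widetilde M}^2}{\|\mathbf s\|_A^2},
\qquad
\kappa:=\mu_\sigma^\star=\max_{0\ne\mathbf s\in\mathcal S}\frac{\|\mathbf s\|_H^2}{\|\mathbf s\|_A^2}\ge\frac1\omega .
$$

For an interpolation $P$ with $RP=I$, put $Q_A=P(P^TAP)^{-1}P^TA$ and $E_{TG}=G(I-Q_A)$. Theorems 2.2 and 4.2 of [9] state that

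$$
\|E_{TG}\|_A^2\le1-\frac1{\eta\mu^\star},\qquad \eta=\|I-PR\|_A^2 . \tag{2.2}
$$

Each upper bound on $\mu^\star$ below is therefore also a two-grid convergence theorem. The ideal interpolation $P_\star$ has range $A$-orthogonal to $\mathcal S$ and has $\eta=1$.

With $A_s=S^TAS$ and $M_s=S^TMS$, the CR propagator is

$$
E_s=I-M_s^{-1}A_s . \tag{2.3}
$$

Its rates are $\rho_\nu=\|E_s^\nu\|_{A_s}^{1/\nu}$ for integers $\nu\ge1$, and its spectral radius $\rho_\infty$. Applying (2.1) to the pair $(A_s,M_s)$ shows that $\rho_\infty\le\rho_\nu\le\rho_1<1$. Since $(I-E_s)^{-1}=A_s^{-1}M_s$, we also have, as in [9],

$$
\kappa\le\|(I-E_s)^{-1}\|_{A_s}\le\frac1{1-\rho_1}. \tag{2.4}
$$

When an example specifies only $A_s$ and $M_s$, it is completed by one decoupled coarse variable on which $A=M=1$.

## 3. The Optimal One-Sweep Bound

The proof of (1.1) allows the worst damping and the slowest convergence to occur on the same vector. We quantify how far this is possible. Write $x_+=\max\{x,0\}$, and for $t\ge1/\omega$ define

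$$
\Psi(t)=\frac1{2-\omega}\left[\Delta^2t-\frac12\left(\sqrt{\omega t-1}-\sqrt{\Delta^2-1}\right)_+^2\right]. \tag{3.1}
$$

The derivative of the bracket is at least $\Delta^2-\omega/2>0$, so $\Psi$ is increasing. If $\phi=\arccos(\omega t)^{-1/2}$, the two square roots are $\tan\phi$ and $\tan\vartheta$. Thus

$$
\Psi(t)=\frac{\Delta^2t}{2-\omega}\left[1-\frac\omega2\sin^2\big((\phi-\vartheta)_+\big)\right]. \tag{3.2}
$$

**Lemma 3.1.** *We have $\kappa/2\le\mu^\star\le\Psi(\kappa)$.*

*Proof.* All quantities are invariant under a change of basis, so we may take $H=I$. The spectrum of $A$ then lies in $(0,\omega]$. For $\mathbf x\neq0$, define $\phi(\mathbf x)\in[0,\pi/2)$ by

$$
\cos\phi(\mathbf x)=\frac{\|\mathbf x\|_A}{\sqrt\omega\,\|\mathbf x\|}.
$$

The map $\mathbf x\mapsto\big((A/\omega)^{1/2}\mathbf x,\,(I-A/\omega)^{1/2}\mathbf x\big)$ is a linear isometry into $\mathbb R^{2n}$, and $\phi(\mathbf x)$ is the angle between the image of $\mathbf x$ and $\mathbb R^n\times\{0\}$. The triangle inequality on the sphere therefore gives $\phi(\mathbf y)\ge\phi(\mathbf x)-\angle(\mathbf x,\mathbf y)$.

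Let $\mathbf s\in\mathcal S$ have $\|\mathbf s\|_A=1$, and put $t=\|\mathbf s\|^2\le\kappa$ and $\mathbf y=M^T\mathbf s$. Then $\langle\mathbf y,\mathbf s\rangle=t$ and $t\le\|\mathbf y\|^2\le\Delta^2t$. Hence $\angle(\mathbf s,\mathbf y)\le\vartheta$, and

$$
\phi(\mathbf y)\ge(\phi(\mathbf s)-\vartheta)_+ .
$$

For $0\le\lambda\le\omega$,

$$
\frac12\le\frac1{2-\lambda}\le\frac12+\frac{\lambda}{2(2-\omega)} .
$$

Apply this to $\|\mathbf s\|_{\widetilde M}^2=\langle(2I-A)^{-1}\mathbf y,\mathbf y\rangle$ and use (3.2):

$$
\frac t2\le\|\mathbf s\|_{\widetilde M}^2
\le\frac{\|\mathbf y\|^2}{2-\omega}\left[1-\frac\omega2\sin^2\phi(\mathbf y)\right]\le\Psi(t).
$$

Maximizing over $\mathbf s$ completes the proof. ∎

**Theorem 3.2.** *The iteration (2.3) satisfies*

$$
\frac1{1-\rho_1^2}\le\mu^\star\le\Psi\left(\frac1{1-\rho_1}\right). \tag{3.3}
$$

*For every triple with $0\le\rho_1<1$, $1-\rho_1\le\omega<2$ and $\Delta\ge1$, the two bounds are the infimum and the supremum of $\mu^\star$ over all problems with these parameters. The upper bound is also the least $K$ such that $\|E_{TG}\|_A^2\le1-1/(\eta K)$ for all these problems and all $P$ with $RP=I$.*

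By (2.4) and $\kappa\ge1/\omega$, no other triples occur.

*Proof.* The upper bound follows from Lemma 3.1 and (2.4). For the lower bound (cf. [10]), write

$$
\|\mathbf s\|_{\widetilde M}^2=\max_{\mathbf w}\ \big[2\langle M\mathbf w,\mathbf s\rangle-\langle(2H-A)\mathbf w,\mathbf w\rangle\big].
$$

Restricting $\mathbf w$ to $\mathcal S$ gives $S^T\widetilde MS\succeq\widetilde M_s$, where $\widetilde M_s$ is formed from $(A_s,M_s)$. By (2.1), $\lambda_{\min}(\widetilde M_s^{-1}A_s)=1-\rho_1^2$, and the lower bound follows. It is attained when $\mathcal S$ is the first coordinate axis and

$$
A=\operatorname{diag}(1-\rho_1,\omega,\omega),\qquad
M=1\oplus\begin{bmatrix}1&\tan\vartheta\\-\tan\vartheta&1\end{bmatrix}.
$$

To approach the upper bound, take $A=\operatorname{diag}(\omega,\omega,\varepsilon)$ with $0<\varepsilon<1-\rho_1$. Let $\mathcal S$ be spanned by $\mathbf s=(\cos\phi,0,\sin\phi)^T$, where $\phi\in[0,\pi/2)$ is chosen so that $\|\mathbf s\|_A^2=1-\rho_1$. Define

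$$
\mathbf u=\begin{cases}
(\cos(\phi-\vartheta),\,0,\,\sin(\phi-\vartheta))^T,&\phi\ge\vartheta,\\
(\cos\chi,\,\sin\chi,\,0)^T\ \text{ with }\cos\chi=\cos\vartheta/\cos\phi,&\phi<\vartheta .
\end{cases}
$$

The vector $\mathbf z=\Delta\mathbf u-\mathbf s$ is orthogonal to $\mathbf s$ and has length $\tan\vartheta$. Put $M=I+\mathbf s\mathbf z^T-\mathbf z\mathbf s^T$. Then $H=I$ and $M_s=1$, so the three parameters have the prescribed values. Since $M^T\mathbf s=\Delta\mathbf u$,

$$
\mu^\star=\frac{\Delta^2}{1-\rho_1}\left(\frac{1-u_3^2}{2-\omega}+\frac{u_3^2}{2-\varepsilon}\right).
$$

As $\varepsilon\to0$, we have $\cos^2\phi\to(1-\rho_1)/\omega$. By (3.2), $\mu^\star$ tends to the upper bound.

For the last claim, use the same example and let $\operatorname{range}(P)$ be the $\widetilde M$-orthogonal complement of $\mathbf s$. Then $I-PR=\mathbf s\mathbf s^T\widetilde M/\|\mathbf s\|_{\widetilde M}^2$, and $\mathbf e=A^{-1}\widetilde M\mathbf s$ spans the range of $I-Q_A$. Using (2.1), we find

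$$
\eta=\frac{\|\mathbf s\|_A^2\|\mathbf e\|_A^2}{\|\mathbf s\|_{\widetilde M}^4},
\qquad
1-\|E_{TG}\|_A^2=\frac{\|\mathbf s\|_{\widetilde M}^2}{\|\mathbf e\|_A^2}=\frac1{\eta\mu^\star}.
$$

So (2.2) is an equality for this $P$. ∎

The upper bound in (3.3) never exceeds that in (1.1), and it is strictly smaller exactly when $\Delta^2(1-\rho_1)<\omega$. For $\Delta=1$ it reduces to (1.2). The gain is then the factor $2/[(2-\omega)+(1-\rho_1)]$, which can be arbitrarily large. In that symmetric case, the proof needs only a scalar inequality of the kind used in classical V-cycle theory [2]. The two-grid optimality in Theorem 3.2 is taken over all $P$; we do not claim it for each fixed $\eta$.

## 4. Average and Asymptotic Rates

In practice, CR is monitored over several sweeps. If $M$ is nonsymmetric, the rates $\rho_\nu$ can be smaller than $\rho_1$, and neither (1.1) nor (3.3) gives an upper bound in terms of them. For $0\le\rho<1$ and $1\le\nu\le\infty$, define

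$$
m=\min\{n_s,\ 1+\nu(1-\rho)\}. \tag{4.1}
$$

We use the theorem of Crouzeix and Palencia [6]: if $f$ is holomorphic near the numerical range $W(L)$ of a matrix $L$, then

$$
\|f(L)\|\le c_0\max_{W(L)}|f|,\qquad c_0=1+\sqrt2. \tag{4.2}
$$

The first half of the next proof adapts to a sector the Blaschke product method for estimating inverses; see [14]. The second half is related to logarithmic convexity for analytic semigroups [11].

**Lemma 4.1.** *Let $E$ act on a complex Hilbert space of dimension at most $n_s$, with $\|E\|<1$. Assume that $L=I-E$ has numerical range in $|\arg z|\le\beta\pi/2$, where $0\le\beta<1$. Assume also that $\|E^\nu\|\le\rho^\nu$ or, if $\nu=\infty$, that the spectral radius of $E$ is at most $\rho$. Then*

$$
\|L^{-1}\|\le\frac{40\,m^\beta}{1-\rho}.
$$

*Proof.* The set $W(L)$ is compact and does not contain $0$. By increasing $\beta$ slightly and passing to the limit, we may assume that $\beta>0$ and that $W(L)$ lies in the open sector. There, $\zeta=z^{1/\beta}$ has positive real part. Put $\delta=1-\rho$.

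We first prove the bound involving $n_s$. The eigenvalues $z_j$ of $L$, repeated by algebraic multiplicity, satisfy $|z_j|\ge\delta$. With $\zeta_j=z_j^{1/\beta}$, define

$$
b_j(z)=\frac{1-\zeta/\zeta_j}{1+\zeta/\bar\zeta_j},\qquad B=\prod_jb_j .
$$

In the sector, $|b_j|\le1$ and

$$
|1-b_j|=\frac{2|\zeta|\operatorname{Re}\zeta_j}{|\zeta_j|\,|\bar\zeta_j+\zeta|}\le\frac{2|\zeta|}{|\zeta_j|}.
$$

Since $\min\{1,y\}\le y^\beta$ for $y\ge0$, it follows that

$$
|1-B(z)|\le2\min\{1,\ n_s(|z|/\delta)^{1/\beta}\}\le2n_s^\beta|z|/\delta .
$$

The Cayley–Hamilton theorem gives $B(L)=0$. Applying (4.2) to $(1-B(z))/z$ yields $\|L^{-1}\|\le2c_0n_s^\beta/\delta$.

Now let $\nu$ be finite and put $x=\nu\delta$. Summing the Neumann series in groups of $\nu$ terms gives

$$
\|L^{-1}\|\le\frac{\nu}{1-e^{-x}}\le\frac{1+x}\delta .
$$

This suffices if $x\le3$, so assume $x>3$. Put $\tau=8\nu$. From $\|E^j\|\le e^{x-j\delta}$ and $1-e^{-\delta}\ge\delta/2$, we obtain

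$$
\|e^{-\tau L}\|\le e^{-\tau}\sum_{j\ge0}\frac{\tau^j}{j!}\|E^j\|\le e^{x-\tau\delta/2}=e^{-3x}. \tag{4.3}
$$

Let $z_*=\delta/8$, so that $\tau z_*=x$. Put $\zeta_*=z_*^{1/\beta}$ and $g(z)=(\zeta+\zeta_*)^\beta-z_*$. In the sector,

$$
\operatorname{Re}g\ge0,\qquad |g|\le z_*(|z|/z_*)^{1/\beta},\qquad \operatorname{Re}(z-g)\le z_* . \tag{4.4}
$$

The first inequality follows from $\operatorname{Re}(u^\beta)\ge(\operatorname{Re}u)^\beta$ for $\operatorname{Re}u>0$, a consequence of the concavity of $\log\cos$. The second follows by integrating $\beta u^{\beta-1}$ along the segment from $\zeta_*$ to $\zeta_*+\zeta$, on which $|u|\ge\zeta_*$. The third holds because $g+z_*-z=\beta\int_0^{\zeta_*}(\zeta+t)^{\beta-1}dt$ has nonnegative real part.

Set $F=e^{-\tau g}=e^{\tau(z-g)}e^{-\tau z}$. By (4.2)–(4.4),

$$
\|F(L)\|\le c_0e^{-2x},\qquad
|1-F(z)|\le\min\{2,\ x(|z|/z_*)^{1/\beta}\}\le16x^\beta|z|/\delta .
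$$

The decomposition $1/z=(1-F)/z+F/z$ now gives

$$
\|L^{-1}\|\le16c_0x^\beta/\delta+c_0e^{-6}\|L^{-1}\| .
$$

Since $16c_0/(1-c_0e^{-6})<40$, the lemma follows. ∎

**Theorem 4.2.** *Assume that the iteration (2.3) has $\rho_\nu\le\rho<1$ for some $1\le\nu\le\infty$. Then, with $m$ as in (4.1),*

$$
\kappa\le\frac{40\,m^\alpha}{1-\rho},\qquad
\mu^\star\le\Psi\left(\frac{40\,m^\alpha}{1-\rho}\right).
$$

*In particular, (1.3) holds.*

*Proof.* Let $L=M_s^{-1}A_s$. For complex $\mathbf v$ and $\mathbf w=L\mathbf v$, we have $\langle A_sL\mathbf v,\mathbf v\rangle=\langle\mathbf w,M_s\mathbf w\rangle$. The numerical range of $L$ in the $A_s$ inner product therefore lies in $|\arg z|\le\vartheta$. Apply Lemma 4.1 with $\beta=\alpha$, then (2.4) and Lemma 3.1. ∎

For finite $\nu$, this bounds $\mu^\star$ independently of the number of unknowns. The next result shows that the factor $m^\alpha$ is necessary.

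**Theorem 4.3.** *Let $0\le\beta<1$, $0<\rho<1$, $n_s\ge1$ and $1\le\nu\le\infty$ be given. There is a problem with $\omega\le1$, $\alpha\le\beta$ and $\rho_\nu\le\rho$ for which*

$$
\mu^\star\ge\frac{\rho^3}{24}\cdot\frac{m^\beta}{1-\rho}.
$$

*Proof.* Let $J$ be the $k\times k$ lower shift matrix, and let $T=(I-J)^{-\beta}$. This is a triangular Toeplitz matrix with unit diagonal, and

$$
\langle T\mathbf v,\mathbf v\rangle=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\theta})^{-\beta}\Big|\sum_jv_je^{ij\theta}\Big|^2d\theta .
$$

Hence $T$ has positive definite symmetric part, and $W(T)$ lies in $|\arg z|\le\beta\pi/2$. The sum of the entries of $T$ is the coefficient of $z^{k-1}$ in $(1-z)^{-\beta-2}$. By Bernoulli's inequality,

$$
\frac{\langle T\mathbf 1,\mathbf 1\rangle}{k}=\prod_{j=2}^k\Big(1+\frac\beta j\Big)\ge\Big(\frac{k+1}2\Big)^\beta . \tag{4.5}
$$

Take $k=\lfloor m\rfloor$ and

$$
b=\frac{\rho^3}{2(1-\rho^3)},\qquad A_s=I,\qquad M_s=(I+bT)\oplus I_{n_s-k}.
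$$

Then $\omega\le1$ and $\alpha\le\beta$. Also $E_s=f(J)\oplus0$, where $f(z)=b/(b+(1-z)^\beta)$. For $|z|\le\frac12$ we have $\operatorname{Re}((1-z)^\beta)\ge\frac12$, and so $|f(z)|\le\rho^3$. In particular, $\rho_\infty=f(0)\le\rho$. For finite $\nu$, Cauchy's estimates and $k-1\le\nu(1-\rho)$ give

$$
\|E_s^\nu\|\le(2^k-1)\rho^{3\nu}\le e^{2(k-1)}\rho^{3\nu}\le\rho^\nu .
$$

Finally, Lemma 3.1 and (4.5) give $\mu^\star\ge\kappa/2\ge bm^\beta/4$, and $b\ge\rho^3/(6(1-\rho))$. ∎

Thus, for any allowed nonsymmetry $\Delta>1$, a single spectral radius cannot certify a coarse grid uniformly in $n$. On a lattice, however, spectral radii on patches can do so.

**Corollary 4.4.** *Let the unknowns be indexed by a finite subset of $\mathbb Z^d$, and let $R$ select a subset of them. Assume that $A$ has unit diagonal, that $a_{xy}=0$ for $|x-y|_\infty>r$, and that $c^{-1}I\preceq H\preceq cI$. Assume $d\alpha<2$. Given $0\le\rho<1$, choose an integer $\ell\ge1$ with*

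$$
\ell^{2-d\alpha}\ge\frac{80\,c\,c_1}{1-\rho},\qquad c_1=\tfrac12(2r+1)^d(\pi dr)^2 .
$$

*Suppose that, for each lattice cube of $\ell^d$ points, the iteration (2.3) on the non-coarse points of that cube has spectral radius at most $\rho$. Then*

$$
\mu^\star\le\Psi\left(\frac{80\,c^2\ell^{d\alpha}}{1-\rho}\right).
$$

*Proof.* Let $\chi(x)=\prod_i\sqrt{2/(\ell+1)}\,\sin(\pi x_i/(\ell+1))$ on $\{1,\dots,\ell\}^d$, extended by zero, and let $\chi_j$ run over its lattice translates. Then $\sum_j\chi_j^2=1$. A unit shift changes $\chi$ by at most $\pi/\ell$ in the Euclidean norm. Hence $\sum_j(\chi_j(x)-\chi_j(y))^2\le(\pi dr/\ell)^2$ whenever $a_{xy}\ne0$. Since $|a_{xy}|\le1$, every $\mathbf s\in\mathcal S$ satisfies

$$
\begin{aligned}
\sum_j\|\chi_j\mathbf s\|_A^2
&=\|\mathbf s\|_A^2-\frac12\sum_{x,y}a_{xy}s_xs_y\sum_j(\chi_j(x)-\chi_j(y))^2\\
&\le\|\mathbf s\|_A^2+c_1\ell^{-2}\|\mathbf s\|^2 .
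\end{aligned}
$$

Apply Theorem 4.2 with all points outside one cube declared coarse. It gives $\|\chi_j\mathbf s\|^2\le K\|\chi_j\mathbf s\|_A^2$ with $K=40c\,\ell^{d\alpha}/(1-\rho)$. Sum over $j$ and use $Kc_1\ell^{-2}\le\frac12$ to get $\|\mathbf s\|^2\le2K\|\mathbf s\|_A^2$. Therefore $\kappa\le2cK$, and Lemma 3.1 applies. ∎

The condition $d\alpha<2$ always holds for $d\le2$, and it holds for $d=3$ when $\Delta<2$. For Gauss–Seidel in any ordering, $c$, $\Delta$ and $1/(2-\omega)$ are bounded in terms of $d$ and $r$; see [9, Section 2]. In two dimensions, the patch size and the bound can then be chosen to depend only on $r$ and $\rho$. We do not know whether the condition $d\alpha<2$ is needed.

## 5. Other Forms of Compatible Relaxation

The iteration (2.3) requires solves with $S^TMS$. We now consider two forms that avoid them.

### 5.1. Multiplicative Subspace Correction

Let $\mathbb R^n=\mathcal V_1+\dots+\mathcal V_p$, where $p\ge2$ and the subspaces may overlap. With $\pi_i$ the $A$-orthogonal projection onto $\mathcal V_i$, let

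$$
G=(I-\pi_p)\cdots(I-\pi_1).
$$

Then $\|G\|_A<1$, so $G$ defines a smoother as in Section 2. For multiplicative Schwarz ordered by colors, $\mathcal V_i$ is the sum of the mutually $A$-orthogonal subdomain spaces of color $i$.

Choose subspaces $\mathcal S_i\subset\mathcal V_i\cap\mathcal S$, with $A$-orthogonal projections $\sigma_i$. For example, intersect each subdomain space with $\ker R$. In this subsection, the rates $\rho_\nu$ refer to

$$
E_s=(I-\sigma_p)\cdots(I-\sigma_1)\big|_{\mathcal S}. \tag{5.1}
$$

No local orthogonality condition is imposed on $R$. For Gauss–Seidel with coarse points and $\mathcal S_i=\mathcal V_i\cap\mathcal S$, this iteration coincides with (2.3).

**Theorem 5.1.** *If the iteration (5.1) has $\rho_1<1$, then*

$$
\mu^\star\le1+\frac{p-1}{1-\rho_1^2}. \tag{5.2}
$$

*If $\rho_\nu\le\rho<1$ for some $1\le\nu\le\infty$, then*

$$
\mu^\star\le1+\frac{80(p-1)^3\,m^{1-2/p}}{1-\rho}. \tag{5.3}
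$$

The first part of the proof uses the decomposition behind the Xu–Zikatanov identity [15]. The second uses a quantitative form of the known sector property of products of projections [1, 8].

*Proof.* Within this proof, $(\cdot,\cdot)$, norms and adjoints refer to the $A$ inner product. For a sweep starting at $\mathbf e_0=\mathbf e$, put $\mathbf d_i=\pi_i\mathbf e_{i-1}$ and $\mathbf e_i=\mathbf e_{i-1}-\mathbf d_i$. Then $\|\mathbf e\|^2-\|G\mathbf e\|^2=\sum_i\|\mathbf d_i\|^2$. Suppose that $\mathbf v=\sum_j\mathbf v_j$ with $\mathbf v_j\in\mathcal V_j$. Since $\mathbf e_j\perp\mathcal V_j$,

$$
(\mathbf e,\mathbf v)=\sum_{i\le j}(\mathbf d_i,\mathbf v_j)=\sum_i(\mathbf d_i,\mathbf t_i),
\qquad \mathbf t_i=\sum_{j\ge i}\mathbf v_j . \tag{5.4}
$$

By (2.1) and the Cauchy–Schwarz inequality,

$$
\langle\widetilde M\mathbf v,\mathbf v\rangle
=\max_{\mathbf e\ne0}\frac{(\mathbf e,\mathbf v)^2}{\|\mathbf e\|^2-\|G\mathbf e\|^2}
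\le\sum_{i=1}^p\|\mathbf t_i\|^2 . \tag{5.5}
$$

Given $\mathbf s\in\mathcal S$, let $\mathbf e=(I-E_s^*E_s)^{-1}\mathbf s$. From now on, $\mathbf e_i$ and $\mathbf d_i$ belong to the compatible sweep, with $\sigma_i$ in place of $\pi_i$. Define

$$
\mathbf y_{p+1}=\mathbf e_p,\qquad \mathbf y_i=(I-\sigma_i)\mathbf y_{i+1},\qquad \mathbf t_i=\mathbf e_{i-1}-\mathbf y_i .
$$

Then $\mathbf t_1=\mathbf s$, $\mathbf t_{p+1}=0$, and $\mathbf t_i=\mathbf d_i+(I-\sigma_i)\mathbf t_{i+1}$. It follows that $\mathbf t_i-\mathbf t_{i+1}\in\mathcal S_i\subset\mathcal V_i$, and that $\|\mathbf t_i\|^2\le\|\mathbf d_i\|^2+\|\mathbf t_{i+1}\|^2$. Hence

$$
\|\mathbf t_i\|^2\le\sum_j\|\mathbf d_j\|^2=(\mathbf e,\mathbf s)\le\frac{\|\mathbf s\|^2}{1-\rho_1^2}.
$$

Using this for $i\ge2$ in (5.5) proves (5.2).

Now assume $\rho_\nu\le\rho<1$. The $\mathcal S_i$ must span $\mathcal S$, since otherwise $E_s$ would have a fixed vector. Hence $\rho_1<1$. Let $\mathcal T$ be the orthogonal complement of $\mathcal S_1$ in $\mathcal S$. If $\mathcal T=\{0\}$, then $\rho_1=0$ and (5.2) suffices. Otherwise put $E=(I-\sigma_1)E_s|_{\mathcal T}$ and $L=I-E$. Because $E_s=E_s(I-\sigma_1)$, we have $\|E^j\|\le\|E_s^j\|$ for all $j\ge1$.

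Write $\mathbf d_i(\mathbf x)$ for the increments of the compatible sweep starting at $\mathbf x$. For $\mathbf x,\mathbf y\in\mathcal T$, the first increments vanish, and (5.4) applied to this sweep gives

$$
(\mathbf x,L\mathbf y)=\sum_{2\le i\le j\le p}(\mathbf d_i(\mathbf x),\mathbf d_j(\mathbf y)). \tag{5.6}
$$

This also holds for complex vectors. With $\mathbf u_j=\sum_{i\le j}\mathbf d_i(\mathbf x)$, it yields

$$
(\mathbf x,L\mathbf x)=\sum_{j=2}^p\|\mathbf u_j\|^2-\sum_{j=3}^p(\mathbf u_j,\mathbf u_{j-1}).
$$

The adjacency matrix of a path with $p-1$ vertices has norm $2\cos(\pi/p)$. The second sum therefore has modulus at most $\cos(\pi/p)$ times the first. So $W(L)$ lies in $|\arg z|\le\pi/2-\pi/p$, and Lemma 4.1 gives

$$
\|L^{-1}\|\le\frac{40\,m^{1-2/p}}{1-\rho}. \tag{5.7}
$$

Choose a real unit vector $\mathbf x\in\mathcal T$ with $\|E_s\mathbf x\|=\rho_1$, and put $\mathbf y=L^{-1}\mathbf x$. By (5.6), $\sum_j\|\mathbf d_j(\mathbf y)\|^2\le2(\mathbf y,L\mathbf y)\le2\|L^{-1}\|$. A second use of (5.6) gives

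$$
1=(\mathbf x,L\mathbf y)^2\le(p-1)^2(1-\rho_1^2)\cdot2\|L^{-1}\|.
$$

Together with (5.2) and (5.7), this proves (5.3). ∎

Neither bound involves $\omega$ or $\Delta$. By comparison, the constant $\Delta^2/(2-\omega)$ in (1.1) can be of order $p^3$ for $p$-color Gauss–Seidel, as happens when $A$ approaches the $p\times p$ matrix of ones. For $p=2$ the factor $m$ disappears from (5.3), in agreement with Young's theory [16]. Section 6.2 shows that (5.2) is optimal, and that the exponent in (5.3) is optimal for $\nu=\infty$.

### 5.2. Habituated Compatible Relaxation

Let $\Pi$ be the Euclidean orthogonal projection onto $\mathcal S$. Habituated CR [12] applies the full smoother and then resets the coarse variables. Its one-sweep rate is $\rho_h=\|\Pi G|_{\mathcal S}\|_A$. Let $\gamma<1$ be the cosine of the angle between $\mathcal S$ and $\ker\Pi$ in the $H$ inner product. For symmetric $M$, the bound in [9, (5.19)] is

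$$
\mu^\star\le\frac{2}{(2-\omega)(1-\gamma^2)(1-\rho_h)^2}.
$$

The square on $1-\rho_h$ is necessary for $\mu^\star$ when $\gamma>0$. It can nevertheless be removed from the two-grid estimate for ideal interpolation.

**Theorem 5.2.** *Assume $\rho_h<1$. For $P=P_\star$, with $M$ symmetric or not,*

$$
\|E_{TG}\|_A^2\le1-\frac{(2-\omega)\sqrt{1-\gamma^2}}{\Delta}\,(1-\rho_h). \tag{5.8}
$$

*If $M$ is symmetric, then*

$$
\mu^\star\le\frac1{2(2-\omega)}+\frac1{1-\rho_h}+\frac{\omega\gamma^2}{2(1-\gamma^2)(1-\rho_h)^2}. \tag{5.9}
$$

*For fixed $\omega$ and $\gamma>0$, the coefficient of $(1-\rho_h)^{-2}$ in (5.9) cannot be reduced.*

*Proof.* Put $\delta=1-\rho_h$. For $\mathbf s\in\mathcal S$ and $\mathbf w=M^{-1}A\mathbf s$, we have $\Pi\mathbf w=\mathbf s-\Pi G\mathbf s$. Hence

$$
\delta\|\mathbf s\|_A^2\le\langle A\mathbf s,\Pi\mathbf w\rangle=\langle M\mathbf w,\Pi\mathbf w\rangle. \tag{5.10}
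$$

Since $\|\Pi\|_H=(1-\gamma^2)^{-1/2}$, the right side is at most $\Delta(1-\gamma^2)^{-1/2}\|\mathbf w\|_H^2$. By (2.1), $\|\mathbf s\|_A^2-\|G\mathbf s\|_A^2\ge(2-\omega)\|\mathbf w\|_H^2$. For ideal interpolation, $I-Q_A$ is the $A$-orthogonal projection onto $\mathcal S$, so (5.8) follows.

Now let $M$ be symmetric, and put $t=\gamma/\sqrt{1-\gamma^2}$ and $\lambda=1/\kappa$. Choose $\mathbf s$ attaining $\kappa$, with $\|\mathbf s\|_M=1$. Then $\langle A\mathbf s,\mathbf v\rangle=\lambda\langle M\mathbf s,\mathbf v\rangle$ for all $\mathbf v\in\mathcal S$. Thus $\mathbf w=\lambda\mathbf s+\mathbf z$, with $\mathbf z$ $M$-orthogonal to $\mathcal S$. From $\|\mathbf w\|_M^2\le\omega\lambda$, we get $\|\mathbf z\|_M^2\le\omega\lambda$.

The vector $\mathbf q=\mathbf z-\Pi\mathbf z$ lies in $\ker\Pi$ and satisfies

$$
\|\Pi\mathbf z\|_M^2=-\langle M\Pi\mathbf z,\mathbf q\rangle\le\gamma\|\Pi\mathbf z\|_M\|\mathbf q\|_M,
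\qquad \|\mathbf q\|_M^2=\|\mathbf z\|_M^2+\|\Pi\mathbf z\|_M^2 .
$$

So $\|\Pi\mathbf z\|_M\le t\|\mathbf z\|_M$, and (5.10) gives $\delta\le\lambda+t\sqrt{\omega\lambda}$. Equivalently, $\delta\kappa-1\le t\sqrt{\omega\kappa}$, which implies $\kappa\le2/\delta+\omega t^2/\delta^2$. Lemma 3.1 with $\Delta=1$ now yields (5.9).

For optimality, take $M=I_2$ and $A=\operatorname{diag}(\omega,\varepsilon)$. Let $\mathcal S$ be spanned by $\mathbf s=(\sin\theta,\cos\theta)^T$, and put $\mathbf y=(\cos\theta,-\sin\theta)^T$ and $\Pi=\mathbf s(\mathbf s+t\mathbf y)^T$. This projection has the prescribed $\gamma$. It becomes Euclidean orthogonal in the basis $\mathbf s,\ \mathbf y-t\mathbf s$, and that change of basis affects none of the constants. For small $\theta>0$, as $\varepsilon\to0$,

$$
\delta\to\omega\sin\theta\,(\sin\theta+t\cos\theta),\qquad \kappa\to\frac1{\omega\sin^2\theta}.
$$

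Letting $\theta\to0$ gives $\delta\to0$ and $\delta^2\kappa\to\omega t^2$. Since $\mu^\star\ge\kappa/2$, the claim follows. ∎

## 6. Examples

The first example compares the bounds on a model problem. The second establishes the optimality claims for Theorem 5.1.

### 6.1. The Five-Point Laplacian

Consider the Dirichlet problem on a square with standard coarsening, and let $D$ be the diagonal of $A$. The non-coarse points form a bipartite graph whose two classes have interior degrees $2$ and $4$. As the mesh is refined, the rate of undamped Jacobi CR therefore tends to $\sqrt8/4$. The table gives the limiting values of the bounds on $\mu^\star$, rounded.

| Smoother | $\omega$ | $\Delta^2$ | $\rho_1$ | Bound (1.1) | New upper bound | Lower bound (3.3) |
|---|---|---|---|---|---|---|
| Jacobi, $M=\frac54D$ | $8/5$ | $1$ | $0.766$ | $10.67$ | $3.38$, by (3.3) | $2.42$ |
| Red-black Gauss–Seidel | $4/3$ | $4/3$ | $0.707$ | $6.83$ | $3$, by (5.2) | $2$ |

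### 6.2. Gauss–Seidel with $p$ Colors

Here points of the same color are uncoupled, and the colors are relaxed in order.

**Theorem 6.1.** *For every $p\ge2$ and $0\le\rho_1<1$, the right side of (5.2) is the supremum of $\mu^\star$ over $p$-color point Gauss–Seidel problems with that one-sweep rate. For every $p\ge3$ and $k\ge1$, there is a $p$-color point Gauss–Seidel problem with $n_s=pk$ and*

$$
\mu^\star\ge\frac{k^{1-2/p}}{9p\,(1-\rho_\infty)}. \tag{6.1}
$$

*Proof.* Let $\mathbf f,\mathbf u,\mathbf n_1,\dots,\mathbf n_{p-1}$ be orthonormal. Let $A$ be the Gram matrix of the following independent unit vectors, with $\varepsilon>0$ small:

- the non-coarse points $\mathbf f$, of color $1$, and $\mathbf g=\rho_1\mathbf f+\sqrt{1-\rho_1^2}\,\mathbf u$, of color $p$;
- the coarse point $\cos\varepsilon\,\mathbf u+\sin\varepsilon\,\mathbf n_1$, of color $1$;
- the coarse points $\cos\varepsilon\,\mathbf g+\sin\varepsilon\,\mathbf n_i$, of color $i$, for $1<i<p$.

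The one-sweep CR rate is $\langle\mathbf f,\mathbf g\rangle=\rho_1$. If $U$ is the strictly upper triangular part of $A$, then $\widetilde M=A+U^TU$. Let $\mathbf s\in\mathcal S$ be the coefficient vector of $\mathbf u$. It has $\|\mathbf s\|_A=1$, and its entry at $\mathbf g$ is $(1-\rho_1^2)^{-1/2}$. Hence

$$
\|\mathbf s\|_{\widetilde M}^2=1+\frac{\rho_1^2+(p-1-\rho_1^2)\cos^2\varepsilon}{1-\rho_1^2}.
$$

Letting $\varepsilon\to0$ proves the first claim.

For the second, let $T$ be the $k\times k$ matrix from the proof of Theorem 4.3, with $\beta=1-2/p$. Let $\Lambda$ be the $p\times p$ lower triangular matrix of ones, and put $M_0=\Lambda\otimes I_k$. We first construct $Y$, with columns in $\mathcal K=\mathbf 1^\perp\otimes\mathbb R^k$, such that $Y^TM_0Y=T$.

Put $t=\cot(\pi/p)$ and $\xi=e^{2\pi i/p}$. The vector $(\xi^j)_{j=1}^p$ is an eigenvector of the compression of $\Lambda$ to $\mathbf 1^\perp$, with eigenvalue $1/(1-\bar\xi)=\frac12(1-it)$. Its real and imaginary parts, suitably scaled, give $\mathbf a,\mathbf b\perp\mathbf 1$ with

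$$
[\mathbf a\ \ \mathbf b]^T\Lambda\,[\mathbf a\ \ \mathbf b]=\begin{bmatrix}1&t\\-t&1\end{bmatrix}.
$$

By its sector property, $T$ is congruent over $\mathbb R$ to a direct sum of blocks $\left[\begin{smallmatrix}1&y\\-y&1\end{smallmatrix}\right]$ with $|y|\le t$, and at most one block equal to $1$. A $2\times2$ block is realized by the columns $\mathbf a\otimes\mathbf v$ and $\mathbf b\otimes\mathbf v'$, where $\mathbf v,\mathbf v'$ are unit vectors with inner product $y/t$. A scalar block is realized by $\mathbf a\otimes\mathbf v$. Using mutually orthogonal subspaces of $\mathbb R^k$ for different blocks, and undoing the congruence, gives $Y$.

Now set

$$
A_s=\mathbf 1\mathbf 1^T\otimes I_k+\varepsilon\,(YY^T+\sqrt\varepsilon\,I)^{-1},
$$

and let $M_s$ be its block lower triangular part. Both terms leave $\mathcal K$ invariant. The first is $0$ on $\mathcal K$ and $pI$ on $\mathcal K^\perp$. As $\varepsilon\to0$, we therefore have $M_s\to M_0$ and $\varepsilon A_s^{-1}\to YY^T$. Consequently, by (4.5),

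$$
\varepsilon\kappa\to\lambda_{\max}\big(\tfrac12(T+T^T)\big)\ge\tfrac12k^\beta .
$$

Also, the spectral radius of $\varepsilon A_s^{-1}M_s$ tends to that of $T$, which is $1$. Thus every eigenvalue $z$ of $E_s$ satisfies $|1-z|\ge(1-o(1))\varepsilon$.

Apply (5.4) to the compatible sweep of a corresponding eigenvector of unit energy, with $\mathbf v_j=\mathbf d_j$. This gives

$$
|1-z|\le p\sum_j\|\mathbf d_j\|_A^2=p(1-|z|^2)\le2p(1-|z|).
$$

Since $\mu^\star\ge\kappa/2$, we obtain $\mu^\star(1-\rho_\infty)\ge(1-o(1))k^\beta/(8p)$. This proves (6.1) for small $\varepsilon$, with block Gauss–Seidel as the smoother. A block diagonal change of basis makes the diagonal blocks of $A_s$ equal to the identity. It turns the smoother into $p$-color point Gauss–Seidel and preserves $\mu^\star$ and $\rho_\infty$. ∎

So even for three-color Gauss–Seidel, replacing the one-sweep norm by the spectral radius can cost a factor of order $n_s^{1/3}$. The matrices constructed for (6.1) are not sparse, and their CR rates are close to one. We have not determined whether the same loss occurs with a bounded number of nonzeros per row.
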